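# Asymptotically Optimal Robustness of Maximum Likelihood in Ill-Posed Linear Models With a Gaussian Model Matrix

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study maximum likelihood (ML) estimation in a linear model whose matrix has a known mean and independent Gaussian perturbations. The variances are known, and a fixed number of observation vectors share the matrix. In the ill-posed case, the number of rows grows and the normalized Gram matrix of the mean tends to an injective compact operator on an infinite-dimensional space. We prove that ML then has, among all consistent estimators, the smallest limiting worst-case risk over Kullback–Leibler neighborhoods of the model. This holds exactly and simultaneously for every signal, every radius, and every continuous loss of at most quadratic growth. In the well-posed case, no estimator attains all the corresponding bounds. In the ill-posed case with a known matrix, every consistent estimator has infinite limiting worst-case mean squared error (MSE) at every positive radius. For one observation vector, we also prove a finite-sample MSE bound. In diagonal models with summable polynomial or exponential spectra, ML attains the minimax order for source conditions of order up to one, without knowing that order or the size of the misspecification. No estimator does so on a larger interval of orders, and with a known matrix none does so for any two orders.**

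***Index Terms*—Ill-posed problems, large deviations, maximum likelihood (ML) estimation, random model matrix, regularization, robust estimation.**

## I. Introduction

Recovering $\mathbf x$ from $\mathbf y=\mathbf G\mathbf x+\mathbf w$ requires regularization when the singular values of $\mathbf G$ decay to zero. If $\mathbf G$ is known, two classical results limit how well the regularization can be chosen from the data. The Bakushinskii veto states that a method that ignores the size of the data error cannot converge in the worst case [1]. Even with white noise of known variance, unknown smoothness can cost a logarithmic factor in severely ill-posed problems [2].

Wiesel, Eldar, and Beck [3] considered a Gaussian $\mathbf G$ with known mean. They showed that the maximum likelihood (ML) estimator is a total least squares (TLS) estimator with a logarithmic penalty, and computed it by a line-search. They offered this as a statistical explanation for the success of regularized TLS, and proposed the case of several observation vectors as an open problem. The Cramér–Rao bound was derived in [4], and structured perturbations were treated in [5]. Guo *et al.* [6] gave a convex formulation for one observation vector and a mean of any rank, and observed that the randomness can help in underdetermined systems. To our knowledge, it has remained open whether the logarithmic penalty regularizes an ill-posed problem at all, and whether another method does so better.

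In this paper, we show that it does, and that no consistent method is asymptotically more robust. We let the true distribution of the data be arbitrary within a Kullback–Leibler (KL) neighborhood of the model. Consistency alone forces a lower bound on the limiting worst-case risk. In ill-posed problems, ML attains this bound exactly, for any fixed number of observation vectors. The result fails if either the randomness of $\mathbf G$ or the ill-posedness is removed. For one observation vector, we also show that ML avoids both limitations above on a range of source conditions, which we determine exactly in diagonal models.

Section II states the main results, and Section III relates them to other methods. Convergence rates are worked out in Section IV, and Section V concludes. The proofs are in the Appendix.

Matrices and vectors are written in boldface. We use $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_F$ for the Frobenius norm, $\mathcal N(\cdot)$ for the null space, and $\preceq$ for the semidefinite order. The KL divergence is $D(P\|Q)$. For an $L\times L$ matrix $\mathbf M$, we put $\Psi(\mathbf M)=\operatorname{tr}\mathbf M-\log\det\mathbf M-L$. The symbols $\lesssim$ and $\asymp$ denote inequality and equality up to constant factors.

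## II. ML Estimation

### A. The Model and a Finite-Sample Inequality

We collect $L$ observation vectors in the model

$$\mathbf Y=\mathbf G\mathbf X+\mathbf W \tag{1}$$

where $\mathbf X$ is an unknown deterministic $K\times L$ matrix. The $N\times K$ matrix $\mathbf G$ has mean $\mathbf H$. The elements of $\mathbf G-\mathbf H$ and $\mathbf W$ are independent zero-mean Gaussians of variances $\sigma_h^2\ge0$ and $\sigma_w^2>0$, respectively. The quantities $\mathbf H,\sigma_h,\sigma_w$ are known. We allow $K=\infty$, in which case the columns of $\mathbf X$ and the rows of $\mathbf H$ lie in $\ell^2$.

The matrix $\mathbf Y$ has mean $\mathbf H\mathbf X$ and independent Gaussian rows of covariance

$$\mathbf S(\mathbf X)=\sigma_h^2\mathbf X^T\mathbf X+\sigma_w^2\mathbf I .$$

We denote its law by $P_{\mathbf X}$ and its density by $p(\mathbf Y;\mathbf X)$. With $\mathbf S=\mathbf S(\mathbf X)$ and $\mathbf S'=\mathbf S(\mathbf X')$, the divergence $D(P_{\mathbf X'}\|P_{\mathbf X})$ equals

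$$D_N(\mathbf X',\mathbf X)=\tfrac12\|\mathbf H(\mathbf X'-\mathbf X)\mathbf S^{-1/2}\|_F^2+\tfrac N2\Psi(\mathbf S^{-1}\mathbf S'). \tag{2}$$

For $\sigma_h>0$, the ML estimator $\widehat{\mathbf X}$ is any measurable solution of

$$\min_{\mathbf X}\left\{\|(\mathbf Y-\mathbf H\mathbf X)\mathbf S(\mathbf X)^{-1/2}\|_F^2+N\log\det\mathbf S(\mathbf X)\right\}. \tag{3}$$

The objective depends only on $\mathbf H\mathbf X$ and $\mathbf X^T\mathbf X$, so the columns of $\mathbf X$ may be restricted to a subspace of dimension at most $N+L$. The objective is continuous and coercive there, and hence a solution exists. For $L=1$, this is the estimator of [3].

*Theorem 1:* Let $\sigma_h>0$, $\dim\mathcal N(\mathbf H)\ge L$, and $2(L+1)/N\le\eta<1$. Define

$$c_\eta=\frac L2\inf_{\beta>0}\left\{\log\det\left(\mathbf I+\frac{\mathbf H\mathbf H^T}{\beta\sigma_h^2}\right)+\beta\right\}+\frac{L(L+1)}{\eta}.$$

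Then, for every $\mathbf X$,

$$E_{P_{\mathbf X}}\exp\{(1-\eta)D_N(\widehat{\mathbf X},\mathbf X)\}\le e^{c_\eta}. \tag{4}$$

Moreover, for every $\mathbf X$ and every law $P$ of $\mathbf Y$,

$$E_P\,D_N(\widehat{\mathbf X},\mathbf X)\le\frac{D(P\|P_{\mathbf X})+c_\eta}{1-\eta}. \tag{5}$$

*Proof:* See Appendix A. □

Thus, apart from $c_\eta$ and the factor $1/(1-\eta)$, the fitted law is on average no farther from any law of the model than the true law is.

### B. Exact Asymptotic Optimality

Fix $K,L,\sigma_h,\sigma_w$, and let $N\to\infty$ with $\mathbf H=\mathbf H_N$ satisfying

$$\|\mathbf H_N^T\mathbf H_N/N-\boldsymbol\Sigma\|\to0,\qquad\boldsymbol\Sigma\text{ injective}. \tag{6}$$

If $K<\infty$, then $\boldsymbol\Sigma$ is invertible, and we call the problem *well-posed*. If $K=\infty$, then $\boldsymbol\Sigma$ is compact, and we call the problem *ill-posed*. Its eigenvalues $\gamma_1\ge\gamma_2\ge\cdots$ may tend to zero at any rate. The limit of $D_N/N$ is

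$$d(\mathbf X',\mathbf X)=\tfrac12\|\boldsymbol\Sigma^{1/2}(\mathbf X'-\mathbf X)\mathbf S^{-1/2}\|_F^2+\tfrac12\Psi(\mathbf S^{-1}\mathbf S').$$

An estimator $\widetilde{\mathbf X}=\widetilde{\mathbf X}_N(\mathbf Y)$ is *consistent* if $\|\widetilde{\mathbf X}-\mathbf X\|_F\to0$ in $P_{\mathbf X}$-probability for every $\mathbf X$. A *loss* is a continuous function with $0\le\ell(\mathbf X')\le C(1+\|\mathbf X'\|_F^2)$ for some $C$. It may depend on the true $\mathbf X$, as the squared error $\|\mathbf X'-\mathbf X\|_F^2$ does. For $\epsilon\ge0$, the worst-case risk is

$$R_N(\widetilde{\mathbf X};\mathbf X,\epsilon,\ell)=\sup\left\{E_P\,\ell(\widetilde{\mathbf X}):\ D(P\|P_{\mathbf X})\le N\epsilon\right\}. \tag{7}$$

This neighborhood includes every deterministic additive error $\mathbf F$ with $\|\mathbf F\mathbf S^{-1/2}\|_F^2\le2N\epsilon$. Within the same budget, it includes errors in $\mathbf H$, wrong variances, and dependent or non-Gaussian noise. Finally, let

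$$\omega(\mathbf X,\epsilon,\ell)=\sup\Big\{\sum_i\pi_i\,\ell(\mathbf X_i):\ \sum_i\pi_i\,d(\mathbf X_i,\mathbf X)\le\epsilon\Big\} \tag{8}$$

where the supremum is over finitely many points $\mathbf X_i$ and probability weights $\pi_i$.

*Theorem 2:* Assume (6).

(a) Every consistent estimator satisfies $\liminf_N R_N\ge\omega(\mathbf X,\epsilon,\ell)$ for all $\mathbf X,\epsilon,\ell$.

(b) If $\sigma_h>0$ and $K=\infty$, then the ML estimator is consistent, and for all $\mathbf X,\epsilon,\ell$,

$$\lim_{N\to\infty}R_N(\widehat{\mathbf X};\mathbf X,\epsilon,\ell)=\omega(\mathbf X,\epsilon,\ell). \tag{9}$$

This limit is finite and tends to $\ell(\mathbf X)$ as $\epsilon\to0$.

(c) If $\sigma_h=0$ and $K=\infty$, then $\omega=\infty$ for the squared error, for all $\mathbf X$ and all $\epsilon>0$.

(d) If $\sigma_h>0$ and $K<\infty$, then no estimator satisfies $\limsup_N R_N\le\omega$ for all $\mathbf X,\epsilon,\ell$.

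*Proof:* See Appendix B. □

The ML estimator uses neither $\epsilon$ nor $\ell$. Yet in the setting of (b), a consistent competitor designed for one particular triple $(\mathbf X,\epsilon,\ell)$ cannot improve on it in the limit, even at that triple.

The two difficulties of the problem cancel each other. The randomness of $\mathbf G$ reveals $\mathbf X^T\mathbf X$, which makes the inverse problem continuous but the likelihood nonconvex. The null space of $\mathbf H$ makes the set of natural parameters convex again.

The same argument gives the exact error exponent, with no smoothness assumption on $\mathbf X$.

*Corollary 1:* Assume (6), $\sigma_h>0$, and $K=\infty$. For every $\mathbf X$ and $r>0$,

$$\lim_{N\to\infty}-\frac1N\log P_{\mathbf X}\{\|\widehat{\mathbf X}-\mathbf X\|_F>r\}=\inf_{\|\mathbf X'-\mathbf X\|_F>r}d(\mathbf X',\mathbf X)>0 .$$

No consistent estimator has a larger exponent.

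*Proof:* See Appendix B. □

### C. A Bound on the MSE

At $\epsilon=0$, Theorem 2 gives no convergence rate. For one observation vector, the next theorem provides an explicit bound on the mean squared error (MSE).

*Theorem 3:* Let $L=1$ and $\sigma_h>0$, and let $\mathbf H$ be arbitrary. Put $\mathbf A=\mathbf H^T\mathbf H$ and $s^2=\sigma_h^2\|\mathbf x\|^2+\sigma_w^2$, and let $K_0$ be the number of eigenvalues of $\mathbf A$ above $N\sigma_h^2$. Suppose that $\mathbf y=\mathbf G\mathbf x+\mathbf w+\mathbf e$, where $\mathbf e$ may depend on $\mathbf G$ and $\mathbf w$, and $E\|\mathbf e\|^2\le\Delta^2$. Then, for every $0<\alpha\le N\sigma_h^2$,

$$\begin{aligned}E\|\widehat{\mathbf x}-\mathbf x\|^2\le16\Big\{&\alpha\,\mathbf x^T(\mathbf A+\alpha\mathbf I)^{-1}\mathbf x+s^2\operatorname{tr}\big[\mathbf A(\mathbf A+\alpha\mathbf I)^{-2}\big]\\&+\frac{s^2+\Delta^2}{\alpha}+\frac{s^2}{N\sigma_h^2}\Big(\frac{\alpha}{\sigma_h^2}+K_0\Big)\Big\}.\end{aligned} \tag{10}$$

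The same bound holds with $\Delta^2=2s^2b$ if $\mathbf y$ has any law $P$ with $D(P\|P_{\mathbf x})\le b$.

*Proof:* See Appendix C. □

The first two terms bound the squared bias and the variance of the Tikhonov estimator with parameter $\alpha$. The best $\alpha$ in (10) depends on the unknown $\mathbf x$ and $\Delta$, but ML satisfies the bound for all admissible $\alpha$ at once.

## III. Comparison to Related Methods

### A. Comparison to Regularized TLS

For $L=1$, consider minimizing

$$\frac{\|\mathbf y-\mathbf H\mathbf x\|^2}{\sigma_h^2\|\mathbf x\|^2+\sigma_w^2}+N\phi(\|\mathbf x\|^2)$$

with a fixed, continuously differentiable $\phi$. This family contains TLS, ML, and the quadratically regularized TLS that approximates ML in [3]. A minimizer $\widetilde{\mathbf x}$, with residual $\mathbf r$ and $\tilde s^2=\sigma_h^2\|\widetilde{\mathbf x}\|^2+\sigma_w^2$, satisfies

$$\frac{\mathbf H^T\mathbf r}{N}=\left(\phi'(\|\widetilde{\mathbf x}\|^2)\,\tilde s^2-\frac{\sigma_h^2\|\mathbf r\|^2}{N\tilde s^2}\right)\widetilde{\mathbf x}.$$

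Under (6), we have $\|\mathbf H\|_F^2=o(N^2)$; see (17). Consistency therefore implies $\mathbf H^T\mathbf r/N\to\mathbf 0$ and $\|\mathbf r\|^2/N\to s^2$ in probability. This forces $\phi'(t)=\sigma_h^2/(\sigma_h^2t+\sigma_w^2)$ for all $t>0$. Up to an additive constant, the logarithm is thus the only penalty in this family that can be consistent.

### B. Comparison to Parameter Choice Rules

For a known matrix, the veto of [1] can be avoided under stochastic assumptions [7], [8] or with repeated unbiased measurements [9]. Those results do not cover an arbitrary systematic error of unknown size. For such errors, Theorem 2(a),(c) is a version of the veto, and Theorem 2(b) shows that a Gaussian model matrix removes it. Lepskii-type rules adapt to the smoothness when the noise level is known [10], [11], but they are subject to the logarithmic lower bound of [2].

The closest method is Ivanov's quasi-solution, which replaces knowledge of the noise level by a prior bound on a norm of $\mathbf x$ [12], [13]. By [3], ML is a norm-constrained least squares estimator whose radius is read from the data. It needs no prior bound.

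### C. Comparison to Robust and Large-Deviation Theory

Donoho and Liu [14] showed that minimum distance functionals have a worst-case bias within a factor of two of the optimum over metric neighborhoods. The idea behind Theorem 2(a) is the same as that of their lower bound, and the converse in Corollary 1 is Bahadur's [15].

Kester and Kallenberg [16] proved that ML attains Bahadur's bound in finite-dimensional exponential families with a convex parameter set, and that curved families generally have no optimal estimator. Theorem 2(b),(d) parallels this distinction. Our inequality (11) is an instance of the Pythagorean inequality for log-convex families [17], and comparing a maximized likelihood with a mixture density is a standard device of universal coding.

The contribution here is to show that these ideas solve an infinite-dimensional ill-posed problem exactly, without compactness, sieves, or tuning, and to establish the rates that follow from (10).

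## IV. Example

Let $L=1$, $K=\infty$, and $\mathbf H_N^T\mathbf H_N=N\operatorname{diag}(\gamma_1,\dots,\gamma_N,0,\dots)$. We consider two spectra:

- *mildly ill-posed:* $\gamma_j=j^{-p}$ with $p>1$, for which we put $\theta=1/p$;
- *severely ill-posed:* $\gamma_j=e^{-pj}$ with $p>0$, for which we put $\theta=0$.

The source set of order $\mu>0$ is $\Theta_\mu=\{\mathbf x:\sum_jx_j^2/\gamma_j^{\mu}\le1\}$. For $0\le b\le N$, define

$$\rho_N(\widetilde{\mathbf x};\mu,b)=\sup_{\mathbf x\in\Theta_\mu}\ \sup_{D(P\|P_{\mathbf x})\le b}E_P\|\widetilde{\mathbf x}-\mathbf x\|^2,$$

$$r_N(\mu,b)=N^{-\mu/(\mu+1+\theta)}+(b/N)^{\mu/(\mu+1)}.$$

The following statements concern all sufficiently large $N$, with constants independent of $N$ and $b$.

*Theorem 4:*

(a) For $\sigma_h\ge0$ and $\mu>0$, we have $\inf_{\widetilde{\mathbf x}}\rho_N(\widetilde{\mathbf x};\mu,b)\asymp r_N(\mu,b)$. Here the estimator may use $\mu$ and $b$.

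(b) If $\sigma_h>0$, then $\rho_N(\widehat{\mathbf x};\mu,b)\lesssim r_N(\mu,b)$ for every $0<\mu\le1$ and all $b$.

(c) Let $0<\mu<\nu$, and suppose that $\sigma_h=0$ or $\nu>1$. Then no single estimator satisfies $\rho_N\lesssim r_N$ for all $b$ at both orders $\mu$ and $\nu$.

(d) In the severely ill-posed case, let $0<\mu<\nu$, and suppose that $\sigma_h=0$ or $\mu\ge1$. If $\rho_N(\widetilde{\mathbf x};\nu,0)\lesssim r_N(\nu,0)$, then

$$\rho_N(\widetilde{\mathbf x};\mu,0)\gtrsim(\log N)^{\mu/(\mu+1)}\,r_N(\mu,0).$$

*Proof:* See Appendix D. □

Consequently, let $I$ be an interval of orders of positive length. One estimator can attain the minimax order for all $\mu\in I$ and all $b$ if and only if $\sigma_h>0$ and $I\subset(0,1]$. Whenever this is possible, ML does it. In the severely ill-posed case, the same equivalence holds when $b=0$ is known.

## V. Conclusion

We have shown that in ill-posed problems with a Gaussian model matrix, the logarithmically penalized TLS estimator of [3] and its multiple-observation version minimize the limiting worst-case risk over KL neighborhoods among all consistent estimators. For one observation vector and the spectra of Section IV, ML also adapts to smoothness and misspecification on the largest interval of orders on which any estimator can.

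The exact optimality is asymptotic, and assumes known nominal variances and a fixed $L$. We have proved the MSE bound (10) only for $L=1$. Extending it to $L>1$, and determining which other covariance structures of $\mathbf G$ admit an estimator satisfying (9), remain open.

## Appendix

In parts A and C, we assume $\sigma_h=1$. The general case follows by replacing $(\mathbf H,\mathbf X,\alpha)$ with $(\mathbf H/\sigma_h,\sigma_h\mathbf X,\alpha/\sigma_h^2)$.

### A. Proof of Theorem 1

Write $\widehat{\mathbf S}=\mathbf S(\widehat{\mathbf X})$ and $\widehat D=D_N(\widehat{\mathbf X},\mathbf X)$. We first show that for every $\mathbf Y$,

$$\widehat D\le\log p(\mathbf Y;\widehat{\mathbf X})-\log p(\mathbf Y;\mathbf X). \tag{11}$$

For $0\le t\le1$, put

$$\boldsymbol\Omega_t=(1-t)\widehat{\mathbf S}^{-1}+t\mathbf S^{-1},\qquad\mathbf B_t=(1-t)\widehat{\mathbf X}\widehat{\mathbf S}^{-1}+t\mathbf X\mathbf S^{-1}.$$

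The density $p_t$ proportional to $p(\cdot;\widehat{\mathbf X})^{1-t}p(\cdot;\mathbf X)^t$ has mean $\mathbf H\mathbf B_t\boldsymbol\Omega_t^{-1}$ and independent Gaussian rows of covariance $\boldsymbol\Omega_t^{-1}$. We claim that it belongs to the model.

Let $\mathbf Z_t$ be $\mathbf B_t$ stacked on $\sigma_w\boldsymbol\Omega_t$. It is affine in $t$, and $\mathbf Z_t^T\mathbf Z_t=\boldsymbol\Omega_t$ at $t=0$ and $t=1$. Hence

$$\mathbf Z_t^T\mathbf Z_t=\boldsymbol\Omega_t-t(1-t)(\mathbf Z_1-\mathbf Z_0)^T(\mathbf Z_1-\mathbf Z_0)\preceq\boldsymbol\Omega_t .$$

Multiplying on both sides by $\boldsymbol\Omega_t^{-1}$ gives $\mathbf S(\mathbf B_t\boldsymbol\Omega_t^{-1})\preceq\boldsymbol\Omega_t^{-1}$. Let $\mathbf U$ be the columnwise projection of $\mathbf B_t\boldsymbol\Omega_t^{-1}$ onto $\mathcal N(\mathbf H)^\perp$, so that also $\mathbf S(\mathbf U)\preceq\boldsymbol\Omega_t^{-1}$. Since $\dim\mathcal N(\mathbf H)\ge L$, there is a $\mathbf V$ with columns in $\mathcal N(\mathbf H)$ and $\mathbf V^T\mathbf V=\boldsymbol\Omega_t^{-1}-\mathbf S(\mathbf U)$. Then $p_t=p(\cdot;\mathbf U+\mathbf V)$, as claimed.

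By the optimality of $\widehat{\mathbf X}$, the function

$$\log p_t(\mathbf Y)=(1-t)\log p(\mathbf Y;\widehat{\mathbf X})+t\log p(\mathbf Y;\mathbf X)-\log\int p(\cdot;\widehat{\mathbf X})^{1-t}p(\cdot;\mathbf X)^t$$

is maximized on $[0,1]$ at $t=0$. Its derivative there is $\log p(\mathbf Y;\mathbf X)-\log p(\mathbf Y;\widehat{\mathbf X})+\widehat D$, which proves (11).

Next, we bound the maximized likelihood using a fixed density. Fix $\beta>0$, and put $\mathbf M=\mathbf I+\mathbf H\mathbf H^T/\beta$. For a positive definite $L\times L$ matrix $\mathbf R$, define the Gaussian density

$$g(\mathbf Y;\mathbf R)=\frac{\exp\{-\frac12\operatorname{tr}(\mathbf R^{-1}\mathbf Y^T\mathbf M^{-1}\mathbf Y)\}}{(2\pi)^{NL/2}(\det\mathbf R)^{N/2}(\det\mathbf M)^{L/2}}.$$

Apply the identity $\mathbf v^T\mathbf M^{-1}\mathbf v=\min_{\mathbf u}\{\|\mathbf v-\mathbf H\mathbf u\|^2+\beta\|\mathbf u\|^2\}$ to the columns of $\mathbf Y\widehat{\mathbf S}^{-1/2}$, and bound each minimum using the corresponding column of $\widehat{\mathbf X}\widehat{\mathbf S}^{-1/2}$. Since $\|\widehat{\mathbf X}\widehat{\mathbf S}^{-1/2}\|_F^2\le L$, we obtain

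$$\log p(\mathbf Y;\widehat{\mathbf X})\le\log g(\mathbf Y;\widehat{\mathbf S})+\tfrac L2(\log\det\mathbf M+\beta). \tag{12}$$

Let $n=\eta N\ge2(L+1)$. Denote by $\Pi_{\mathbf S}$ the Wishart law with $n$ (not necessarily integer) degrees of freedom and scale matrix $\mathbf S/(n-L-1)$. Under $\Pi_{\widehat{\mathbf S}}$,

$$E\,\mathbf R^{-1}=\widehat{\mathbf S}^{-1},\qquad E\log\det\mathbf R\le\log\det E\,\mathbf R\le\log\det\widehat{\mathbf S}+\frac{2L(L+1)}{n}.$$

Also, by (2), $D(\Pi_{\widehat{\mathbf S}}\|\Pi_{\mathbf S})=\frac n2\Psi(\mathbf S^{-1}\widehat{\mathbf S})\le\eta\widehat D$. We now use the Donsker–Varadhan inequality

$$E_Pf\le D(P\|Q)+\log E_Qe^f \tag{13}$$

with $P=\Pi_{\widehat{\mathbf S}}$, $Q=\Pi_{\mathbf S}$, and $f=\log g(\mathbf Y;\cdot)$. It shows that the density $q(\mathbf Y)=\int g(\mathbf Y;\mathbf R)\,\Pi_{\mathbf S}(d\mathbf R)$ satisfies

$$\log g(\mathbf Y;\widehat{\mathbf S})\le\log q(\mathbf Y)+\eta\widehat D+L(L+1)/\eta. \tag{14}$$

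Combining (11), (12), and (14) yields

$$(1-\eta)\widehat D\le\log\frac{q(\mathbf Y)}{p(\mathbf Y;\mathbf X)}+\frac L2(\log\det\mathbf M+\beta)+\frac{L(L+1)}\eta .$$

Exponentiating, integrating against $P_{\mathbf X}$, and taking the infimum over $\beta$ gives (4). Then (5) follows from (4) and (13).

### B. Proof of Theorem 2 and Corollary 1

*Part (a).* If $\epsilon=0$, then $\omega=\ell(\mathbf X)$ because $\boldsymbol\Sigma$ is injective, and the claim follows from consistency and Fatou's lemma.

Let $\epsilon>0$, let $(\pi_i,\mathbf X_i)$ be feasible in (8), and fix $0<\delta<1$. Put $P=\delta P_{\mathbf X}+(1-\delta)\sum_i\pi_iP_{\mathbf X_i}$. By convexity of the divergence, $D(P\|P_{\mathbf X})\le N\epsilon$ for large $N$. Consistency at each $\mathbf X_i$ and Fatou's lemma give $\liminf E_P\ell(\widetilde{\mathbf X})\ge(1-\delta)\sum_i\pi_i\ell(\mathbf X_i)$. Now let $\delta\to0$.

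*Part (b).* Fix $\mathbf X$ and $\ell$. Write $d=d(\mathbf X',\mathbf X)$, $d_N=D_N(\mathbf X',\mathbf X)/N$, and $\boldsymbol\Sigma_N=\mathbf H^T\mathbf H/N$. Since $\log u\le u/2$, we have $\Psi(\mathbf S^{-1}\mathbf S')\ge\frac12\operatorname{tr}(\mathbf S^{-1}\mathbf S')-L$. As $\sigma_h>0$, there is therefore a $C$, independent of $\mathbf X'$ and $N$, such that

$$\|\mathbf X'\|_F^2\le C(1+\min\{d,d_N\}). \tag{15}$$

Moreover, $|d-d_N|\le\|\boldsymbol\Sigma_N-\boldsymbol\Sigma\|\,\|\mathbf X'-\mathbf X\|_F^2/(2\sigma_w^2)$. Hence, for some $\delta_N\to0$ and all $\mathbf X'$,

$$d\le d_N+\delta_N(1+d_N). \tag{16}$$

The operator $\boldsymbol\Sigma_N$ has rank at most $N$, so Weyl's inequality gives

$$\frac{\|\mathbf H\|_F^2}{N}=\operatorname{tr}\boldsymbol\Sigma_N\le\sum_{j\le N}\gamma_j+N\|\boldsymbol\Sigma_N-\boldsymbol\Sigma\|=o(N). \tag{17}$$

Take $\eta=N^{-1/2}$ and $\beta=aN$ in Theorem 1. The log-determinant is at most $\operatorname{tr}\boldsymbol\Sigma_N/(a\sigma_h^2)=o(N)$. Since $a>0$ is arbitrary, $c_\eta=o(N)$. By (5) and (16), uniformly over the laws $P$ in (7),

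$$E_P\,d(\widehat{\mathbf X},\mathbf X)\le\epsilon+o(1). \tag{18}$$

Next, we show that

$$d(\mathbf X_k,\mathbf X)\to0\quad\Longrightarrow\quad\|\mathbf X_k-\mathbf X\|_F\to0. \tag{19}$$

The hypothesis gives $\mathbf S(\mathbf X_k)\to\mathbf S$, and thus $\|\mathbf X_k\|_F\to\|\mathbf X\|_F$. It also gives $\boldsymbol\Sigma^{1/2}\mathbf X_k\to\boldsymbol\Sigma^{1/2}\mathbf X$. The sequence is bounded and $\boldsymbol\Sigma^{1/2}$ has dense range, so $\mathbf X_k\to\mathbf X$ weakly. In a Hilbert space, weak convergence together with convergence of the norms implies strong convergence.

The function $\omega(\epsilon)=\omega(\mathbf X,\epsilon,\ell)$ is nondecreasing and concave by its definition, and finite by (15). It is therefore continuous for $\epsilon>0$. For any $\delta>0$, (19) shows that $\ell(\mathbf X')\le\ell(\mathbf X)+\delta$ when $d$ is small enough. Together with (15), this gives $\ell(\mathbf X')\le\ell(\mathbf X)+\delta+C_\delta d$ for all $\mathbf X'$. Thus $\omega(\epsilon)\le\ell(\mathbf X)+\delta+C_\delta\epsilon$, and $\omega$ is also continuous at zero.

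Finally, $\ell(\mathbf X')\le\omega(d(\mathbf X',\mathbf X))$ for all $\mathbf X'$. Jensen's inequality and (18) yield

$$R_N(\widehat{\mathbf X};\mathbf X,\epsilon,\ell)\le\omega(\epsilon+o(1))\to\omega(\epsilon).$$

The squared error with $\epsilon=0$ shows that ML is consistent. Part (a) then gives (9).

*Part (c).* Add to the first column of $\mathbf X$ an eigenvector of $\boldsymbol\Sigma$ with eigenvalue $\gamma_j$ and squared norm $2\epsilon\sigma_w^2/\gamma_j$. Then $d=\epsilon$, while the squared error tends to infinity with $j$.

*Part (d).* Fix $\mathbf X_0\ne\mathbf 0$. Put $\mathbf S_0=\mathbf S(\mathbf X_0)$ and $\epsilon_0=\frac12\|\boldsymbol\Sigma^{1/2}\mathbf X_0\mathbf S_0^{-1/2}\|_F^2$. The functions $\ell_\pm=d(\cdot,\pm\mathbf X_0)$ are losses, and

$$\frac{\ell_+(\mathbf X')+\ell_-(\mathbf X')}2-\epsilon_0=\tfrac12\|\boldsymbol\Sigma^{1/2}\mathbf X'\mathbf S_0^{-1/2}\|_F^2+\tfrac12\Psi(\mathbf S_0^{-1}\mathbf S').$$

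The right-hand side is continuous, coercive, and nowhere zero. Since $K<\infty$, it is at least $2\kappa$ for some $\kappa>0$.

Let $Q$ be the law with independent zero-mean Gaussian rows of covariance $\mathbf S_0$. Then $D(Q\|P_{\pm\mathbf X_0})/N\to\epsilon_0$, so for large $N$, $Q$ lies in both neighborhoods of radius $\epsilon=\epsilon_0+\kappa$. Every estimator has $\max_\pm E_Q\ell_\pm(\widetilde{\mathbf X})\ge\epsilon+\kappa$, whereas $\omega(\pm\mathbf X_0,\epsilon,\ell_\pm)\le\epsilon$. This proves (d).

*Corollary 1.* Denote the infimum by $d_*$. It is positive by (19). By (16), the event $\|\widehat{\mathbf X}-\mathbf X\|_F>r$ implies $D_N(\widehat{\mathbf X},\mathbf X)\ge N(d_*-o(1))$. By (4) with $\eta=N^{-1/2}$ and Markov's inequality, its probability is at most $e^{-Nd_*+o(N)}$.

Conversely, the data processing inequality implies that for every event $\mathcal E$,

$$D(P'\|P)\ge P'(\mathcal E)\log\frac1{P(\mathcal E)}-\log2. \tag{20}$$

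Take $\mathcal E=\{\|\widetilde{\mathbf X}-\mathbf X\|_F>r\}$, $P=P_{\mathbf X}$, and $P'=P_{\mathbf X'}$ with $\|\mathbf X'-\mathbf X\|_F>r$. For a consistent estimator, $P'(\mathcal E)\to1$. Hence $\limsup_N-N^{-1}\log P(\mathcal E)\le d(\mathbf X',\mathbf X)$, and we take the infimum over $\mathbf X'$.

### C. Proof of Theorem 3

Define

$$J_a(\mathbf u)=\|\mathbf y-\mathbf H\mathbf u\|^2+a(\|\mathbf u\|^2+\sigma_w^2).$$

Put $\hat s^2=\|\widehat{\mathbf x}\|^2+\sigma_w^2$ and $\hat\alpha=N-\|\mathbf y-\mathbf H\widehat{\mathbf x}\|^2/\hat s^2$, so that $J_{\hat\alpha}(\widehat{\mathbf x})=N\hat s^2$.

We first recall why $\widehat{\mathbf x}$ minimizes $J_{\hat\alpha}$ (cf. [3], [4]). Stationarity in (3) gives $(\mathbf A+\hat\alpha\mathbf I)\widehat{\mathbf x}=\mathbf H^T\mathbf y$. Therefore,

$$J_{\hat\alpha}(\mathbf u)-J_{\hat\alpha}(\widehat{\mathbf x})=(\mathbf u-\widehat{\mathbf x})^T(\mathbf A+\hat\alpha\mathbf I)(\mathbf u-\widehat{\mathbf x}).$$

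By optimality in (3), this is nonnegative when $\|\mathbf u\|=\|\widehat{\mathbf x}\|$. If $\widehat{\mathbf x}\ne\mathbf 0$, the multiples of these chords $\mathbf u-\widehat{\mathbf x}$ are dense, so $\mathbf A+\hat\alpha\mathbf I\succeq\mathbf 0$. If $\widehat{\mathbf x}=\mathbf 0$, the same holds because the Hessian of (3) there is $2(\mathbf A+\hat\alpha\mathbf I)/\sigma_w^2$.

Now let $\mathbf x_\alpha=(\mathbf A+\alpha\mathbf I)^{-1}\mathbf H^T\mathbf y$ be the minimizer of $J_\alpha$, and put $s_\alpha^2=\|\mathbf x_\alpha\|^2+\sigma_w^2$. The key step is the deterministic inequality

$$\|\widehat{\mathbf x}-\mathbf x_\alpha\|^2\le\left|J_\alpha(\mathbf x_\alpha)/N-s_\alpha^2\right|. \tag{21}$$

To prove it, note that $\mathbf x_\alpha=\mathbf C\widehat{\mathbf x}$ with $\mathbf C=(\mathbf A+\alpha\mathbf I)^{-1}(\mathbf A+\hat\alpha\mathbf I)\succeq\mathbf 0$.

- If $\hat\alpha\le\alpha$, then $\mathbf C\preceq\mathbf I$, so $(\mathbf I-\mathbf C)^2\preceq\mathbf I-\mathbf C^2$ and $\|\widehat{\mathbf x}-\mathbf x_\alpha\|^2\le\hat s^2-s_\alpha^2$. Also, $N\hat s^2=J_{\hat\alpha}(\widehat{\mathbf x})\le J_{\hat\alpha}(\mathbf x_\alpha)\le J_\alpha(\mathbf x_\alpha)$.
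- If $\hat\alpha>\alpha$, then $\mathbf C\succeq\mathbf I$, so $(\mathbf I-\mathbf C)^2\preceq\mathbf C^2-\mathbf I$ and $\|\widehat{\mathbf x}-\mathbf x_\alpha\|^2\le s_\alpha^2-\hat s^2$. Also, $N\hat s^2=J_{\hat\alpha}(\widehat{\mathbf x})\ge J_\alpha(\widehat{\mathbf x})\ge J_\alpha(\mathbf x_\alpha)$.

Both cases give (21).

Write $\mathbf n=\mathbf y-\mathbf H\mathbf x=s\boldsymbol\xi+\mathbf e$, where $\boldsymbol\xi$ is standard Gaussian, and

$$\mathbf h=\mathbf x_\alpha-\mathbf x=(\mathbf A+\alpha\mathbf I)^{-1}(\mathbf H^T\mathbf n-\alpha\mathbf x).$$

Then $J_\alpha(\mathbf x_\alpha)=\|\mathbf n\|^2+\alpha s^2-\mathbf h^T(\mathbf A+\alpha\mathbf I)\mathbf h$ and $s_\alpha^2=s^2+2\mathbf x^T\mathbf h+\|\mathbf h\|^2$. Hence, by (21),

$$\|\widehat{\mathbf x}-\mathbf x\|^2\le4\|\mathbf h\|^2+4|\mathbf x^T\mathbf h|+\frac{2\mathbf h^T(\mathbf A+\alpha\mathbf I)\mathbf h}N+2\left|\frac{\|\mathbf n\|^2}N-s^2\right|+\frac{2\alpha s^2}N. \tag{22}$$

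Denote the four terms in the braces of (10) by $B,V,U,F$, in order. We have $\|(\mathbf A+\alpha\mathbf I)^{-1}\mathbf H^T\|^2\le1/(4\alpha)$ and $\|\mathbf H(\mathbf A+\alpha\mathbf I)^{-1}\mathbf x\|^2\le B/\alpha$. Separating the contribution of $\mathbf e$ gives

$$E\|\mathbf h\|^2\le2B+2V+U/2,$$

$$E|\mathbf x^T\mathbf h|\le B+\sqrt{B/\alpha}\,(s+\Delta)\le2B+U/2 .$$

Next, $B\le s^2$ and $\alpha\le N$, and every eigenvalue $\lambda\le N$ of $\mathbf A$ satisfies $\lambda/(\lambda+\alpha)\le2N\lambda/(\lambda+\alpha)^2$. Thus

$$\frac{E\,\mathbf h^T(\mathbf A+\alpha\mathbf I)\mathbf h}N\le\frac2N\Big(\alpha B+s^2\operatorname{tr}[\mathbf A(\mathbf A+\alpha\mathbf I)^{-1}]+\Delta^2\Big)\le2F+4V+2U.$$

Finally, $s^2\sqrt{2/N}\le s^2/(2\alpha)+\alpha s^2/N$ and $2s\Delta/\sqrt N\le\Delta^2/\alpha+\alpha s^2/N$, so

$$E\left|\frac{\|\mathbf n\|^2}N-s^2\right|\le s^2\sqrt{\frac2N}+\frac{2s\Delta}{\sqrt N}+\frac{\Delta^2}N\le2U+2F.$$

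Substitution in (22) bounds the MSE by $16B+16V+12U+10F$, which proves (10).

For the last claim, we use Talagrand's inequality [18]: a law at divergence at most $b$ from a Gaussian law of covariance $s^2\mathbf I$ can be coupled with it so that the mean squared distance is at most $2s^2b$. Such a coupling gives $\mathbf n=s\boldsymbol\xi+\mathbf e$ with $E\|\mathbf e\|^2\le2s^2b$, which is all that the proof used.

### D. Proof of Theorem 4

On $\Theta_\mu$, we have $\|\mathbf x\|\le1$, and hence $s\asymp1$. For both spectra, $\gamma_{j+1}\asymp\gamma_j$. For fixed $k>0$ and $0<a\le1$,

$$\sum_{\gamma_j\ge a}\gamma_j^{-k}\lesssim a^{-k-\theta},\qquad\sum_{\gamma_j<a}\gamma_j\lesssim a^{1-\theta}, \tag{23}$$

and the first bound is two-sided when $a\le\gamma_1$. Put

$$a_0=N^{-1/(\mu+1+\theta)},\qquad a=\max\{a_0,(b/N)^{1/(\mu+1)}\}.$$

Then $a\le1$, $a^\mu\asymp r_N(\mu,b)$, and $\gamma_N<1/N\le a_0$ for large $N$. Let $\mathbf u_j$ denote the $j$th unit vector.

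*Part (a).* This is the classical argument. For the upper bound, estimate the coordinates with $\gamma_j\ge a$ by least squares, and set the others to zero. By (23) and Talagrand's inequality, the MSE is $\lesssim a^\mu+a^{-1-\theta}/N+b/(aN)\lesssim a^\mu$.

For the lower bound, let $x_j=\pm c/\sqrt{N\gamma_j}$ with independent uniform signs when $\gamma_j\ge a_0$, and let $x_j=0$ otherwise. By (23), these vectors lie in $\Theta_\mu$ for a small constant $c$. They all have the same norm, and therefore the same noise variance $s^2\ge\sigma_w^2$. The Bayes problem splits into scalar Gaussian problems with signal-to-noise ratio at most $c^2/\sigma_w^2$. Its MSE is thus $\gtrsim\sum_{\gamma_j\ge a_0}1/(N\gamma_j)\asymp a_0^\mu$.

If $b>0$, take the first $j$ with $\gamma_j\le(b/N)^{1/(\mu+1)}$, and let $\mathbf x_\pm=\pm c\gamma_j^{\mu/2}\mathbf u_j$. For small $c$, these lie in $\Theta_\mu$ and $D_N(\mathbf x_+,\mathbf x_-)\le2c^2N\gamma_j^{1+\mu}/\sigma_w^2\le b$. The law $P_{\mathbf x_+}$ then lies in the neighborhoods of both points. One of the two risks is therefore at least $c^2\gamma_j^\mu\asymp(b/N)^{\mu/(\mu+1)}$.

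*Part (b).* Apply (10) with $\alpha=aN\min\{1,\sigma_h^2\}$ and $\Delta^2=2s^2b$. For $\mu\le1$, we have $a\gamma^\mu/(\gamma+a)\le a^\mu$, so the first term is at most $a^\mu+\gamma_{N+1}^\mu\le2a^\mu$. By (23), the second term is $\lesssim a^{-1-\theta}/N\le a^\mu$. The third is $\lesssim(1+b)/(aN)\lesssim a^\mu$. Since $K_0$ is bounded, the fourth is $\lesssim a\le a^\mu$.

*Part (c).* Let $m=\mu$ if $\sigma_h=0$, and $m=\max\{\mu,1\}$ otherwise. Then $m<\nu$, and $\mathbf x'=\gamma_j^{m/2}\mathbf u_j$ lies in $\Theta_\mu$. By (2) and $u-\log(1+u)\le u^2/2$ for $u\ge0$,

$$D_N(\mathbf x',\mathbf 0)\le\frac{N\gamma_j^{1+m}}{2\sigma_w^2}+\frac{N\sigma_h^4\gamma_j^{2m}}{4\sigma_w^4}\le C_0N\gamma_j^{1+m}. \tag{24}$$

Suppose that an estimator attains both rates. Fix a large $j$, put $b=C_0N\gamma_j^{1+m}\le N$, and let $N\to\infty$. The bound on $\Theta_\mu$ without misspecification gives $E_{P_{\mathbf x'}}\|\widetilde{\mathbf x}\|^2\to\gamma_j^m$. The bound on $\Theta_\nu$, applied at $\mathbf x=\mathbf 0$ with $P=P_{\mathbf x'}$, then gives

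$$\gamma_j^m\lesssim\gamma_j^{(1+m)\nu/(1+\nu)}$$

with a constant independent of $j$. The exponent on the right exceeds $m$ because $\nu>m$. Letting $j\to\infty$ gives a contradiction.

*Part (d).* We use Lepskii's two-point argument [10]. Here (24) holds with $m=\mu$. Put $\kappa=\nu/(\nu+1)-\mu/(\mu+1)>0$, and take the first $j$ with $C_0N\gamma_j^{1+\mu}\le(\kappa/4)\log N$. Then

$$\|\mathbf x'\|^2\asymp(\log N/N)^{\mu/(\mu+1)}.$$

Let $\mathcal E=\{\|\widetilde{\mathbf x}\|>\|\mathbf x'\|/2\}$. The assumed bound on $\Theta_\nu$ and Markov's inequality give $P_{\mathbf 0}(\mathcal E)\le N^{-\kappa}$ for large $N$. By (20) and (24), $P_{\mathbf x'}(\mathcal E)\le1/2$ for large $N$. The MSE at $\mathbf x'$ is therefore at least $\|\mathbf x'\|^2/8$, which proves (d).
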